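\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,bm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dBL}{\mathrm{d}_{BL}}
\newcommand{\bG}{\bm{G}}

\begin{document}

\title{Sequential allocation of a measurement budget over Besov bodies:
exact minimax risk and adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the many normal means model in which a given budget of measurements
is distributed over the coordinates sequentially. We find the exact
asymptotic minimax risk, over all allocations and all estimators, for every
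Besov body whose smoothness exceeds an explicit critical value. The constant
comes from an optimal stopping problem, and for $p\ne2$ no allocation fixed in
advance reaches it. A single procedure, which knows nothing about the body,
attains all these constants at once. Below the critical smoothness, adaptation
is impossible even at the level of rates: sequential sampling saves a factor
$\log n$ in the budget, and not knowing the smoothness costs the same factor.
\end{abstract}

\noindent\textit{MSC2020 subject classification:} primary 62C20, 62L05;
secondary 62C12, 62G05, 62L15.

\section{Introduction}

Let $\theta=(\theta_i)\in\ell_2$ be unknown. Spending $t>0$ measurements on
the coordinate $\theta_i$ produces an observation
\begin{align}\label{model}
Y\sim N(\theta_i,\sigma_i^2/t),
\end{align}
and only $n$ measurements are available for all coordinates together.
Belitser (2016) asked how they should be allocated. He considered allocations
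chosen in advance, linear estimators, and a known ellipsoid or hyperrectangle,
and showed that reallocation improves the bound of Pinsker (1980). He left open
the treatment of other sets, among them $\ell_p$-bodies and sparsity classes,
and the construction of an optimal allocation when the smoothness is unknown.

For the classical uniform allocation, the corresponding questions have complete
answers. Donoho and Johnstone (1998) expressed the exact minimax risk over Besov
bodies through a one-dimensional Bayes problem. Zhang (2005) attained it
adaptively by empirical Bayes methods, extending the result of Efromovich and
Pinsker (1984) for ellipsoids. Under a budget there are two new difficulties.
A measurement spent on the wrong coordinate cannot be recovered, so the design
has to adapt as well as the estimator. Moreover, for a non-Gaussian prior the
posterior variance depends on the data, so the observer should decide
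coordinate by coordinate when to stop measuring.

We answer both questions for Besov bodies, allowing all sequential allocations
and all estimators. Table~\ref{table} summarizes the results; the notation is
introduced below. The main one is Theorem~\ref{th_dense}: in the dense zone, one
procedure is asymptotically minimax, including the constant, over all Besov
bodies simultaneously. It follows from an oracle inequality for individual
sequences, Theorem~\ref{th_oracle}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
allocation & fixed & sequential & sequential\\
Besov body & known & known & unknown\\
\hline
dense zone & $\ge(\gamma^\circ-o(1))\psi_n$ & $\sim\gamma\psi_n$ & $\sim\gamma\psi_n$\\
sparse zone & $\asymp(n/\log n)^{-\chi'}$ & $\asymp n^{-\chi'}$ & $\asymp(n/\log n)^{-\chi'}$\\
\hline
\end{tabular}
\caption{Optimal risks. Here $\psi_n\asymp n^{-\chi}$, and $\gamma<\gamma^\circ$
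whenever $p\ne2$.}
\label{table}
\end{table}

The sequential version of \eqref{model} is known as adaptive sensing, and has
been studied mainly for sparse vectors. Haupt, Castro and Nowak (2011) and
Malloy and Nowak (2014) showed that discarding unpromising coordinates early
saves logarithmic factors; our Lemma~\ref{lem_screen} uses their idea. Lower
bounds were given by Arias-Castro, Cand\`es and Davenport (2013) and Castro
(2014), and Wei and Hero (2013) constructed multistage allocations for a known
sparse prior. The one-dimensional problem behind our constant is a version of
the stopping problem of Ekstr\"om, Karatzas and Vaicenavicius (2022). Our oracle
is the sequential counterpart of that of Robbins (1951). Adusumilli, Gu and Tao
(2026) study empirical Bayes estimation after adaptive experiments with given
stopping rules, whereas we have to learn the stopping rules. The minimax Bayes
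argument and the periodic form of the constant follow Donoho and Johnstone
(1998). The boundary between our two zones is the one known for inverse problems
(see Johnstone and Paul (2013)), with the degree of ill-posedness raised
by $1/2$.

Section~\ref{sec_prelim} sets up the problem. Section~\ref{sec_oracle}
constructs the procedure and proves the oracle inequality.
Sections~\ref{sec_dense} and~\ref{sec_sparse} treat the two zones, and
Section~\ref{sec_disc} lists what remains open.

\section{Preliminaries and statement of the problem}\label{sec_prelim}

The coordinates are arranged in levels,
$\theta=(\theta_{jk}:\,j\ge0,\ 1\le k\le2^j)$, and $\theta_j$ denotes the $j$th
level. Its noise level is $\sigma_j=2^{\beta j}$, with known $\beta>-1/2$. Put
$b=\beta+1$ and $\ell=\log n$. Limits are taken as $n\to\infty$, and $c,C$ are
positive constants that may change from line to line.

A \emph{procedure} with budget $n$ has access to a random seed. At each step it
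chooses a coordinate and an amount $t>0$, as measurable functions of the seed
and the earlier observations, and receives a fresh observation \eqref{model}.
After finitely many steps it reports an estimate $\hat\theta$. The total amounts
$n_{jk}$ spent on the coordinates must always satisfy $\sum n_{jk}\le n$. A
procedure is \emph{fixed} if its choices of measurements depend on the seed
only. Let
\[
r(n,\Theta)=\inf\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2,
\]
with the infimum over all procedures, and let $r^\circ(n,\Theta)$ be the infimum
over fixed procedures. A sequence of procedures is \emph{asymptotically minimax}
over $\Theta$ if its maximal risk is $(1+o(1))r(n,\Theta)$.

For $\alpha,Q>0$ and $p,q\in(0,\infty]$, the \emph{Besov body} is
\[
\Theta=\Theta(\alpha,p,q,Q)=\Big\{\theta:\
\big\|\big(2^{j(\alpha+1/2-1/p)}\|\theta_j\|_p\big)_{j\ge0}\big\|_q\le Q\Big\}.
\]
The cases $p=q=2$ and $p=q=\infty$ are the dyadic Sobolev ellipsoids and
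hyperrectangles. With $\bar p=\min\{p,2\}$, put
\[
\alpha'=\alpha+\frac12-\frac1{\bar p},\quad
\chi=\frac{\alpha}{\alpha+b},\quad
\chi'=\frac{\alpha'}{\alpha'+\beta+1/2},\quad
\nu=(\alpha+b)\bar p .
\]
We assume $\alpha'>0$ throughout. On $\Theta$ we have
$\|\theta_j\|\le Q2^{-j\alpha'}$. The \emph{dense zone} is defined by any of the
equivalent conditions
\[
\alpha>b(2/\bar p-1),\qquad \nu>2b,\qquad \chi<\chi',
\]
and the \emph{sparse zone} by the reverse strict inequalities. All bodies with
$p\ge2$ are in the dense zone.

It is convenient to standardize each level. Put
\[
s_j^2=2^j\sigma_j^2/n,\qquad w_j=2^js_j^2=4^{bj}/n,\qquad x_{jk}=\theta_{jk}/s_j,
\]
and let $G_j^\theta$ be the empirical distribution of $(x_{jk})_k$. An
\emph{observation of precision $t$} of $x_{jk}$ is an $N(x_{jk},1/t)$ variable.
It uses the fraction $2^{-j}t$ of the budget.

A \emph{rule} $\pi$ is a procedure for a single number $x$, based on
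observations $N(x,1/t)$, whose total precision $T$ is bounded by some constant.
If $\delta$ is its estimate, its risk and cost are
$\rho_\pi(x)=\E_x(\delta-x)^2$ and $\tau_\pi(x)=\E_xT$. For a distribution $G$
on $\mathbb R$ let
\[
\rho(G,\tau)=\inf\Big\{\int\rho_\pi\,dG:\ \int\tau_\pi\,dG\le\tau\Big\},
\]
and let $\rho^\circ(G,\tau)$ be the infimum over fixed rules. Both are at most
$1/\tau$. Both are nonincreasing in $\tau$, and convex because rules can be
mixed. The \emph{ideal risk} on a set $\mathcal J$ of levels is
\[
R_n^{\mathcal J}(\theta,\tau)=\inf\Big\{\sum_{j\in\mathcal J}
w_j\rho(G_j^\theta,\tau_j):\ \sum_{j\in\mathcal J}\tau_j\le\tau\Big\}.
\]
It is at most $R_n(\theta,\tau)$, the same quantity for the set of all levels.
This is the risk of an oracle who knows the values in each level but not their
positions, applies one rule to all coordinates of a level, and spends at most
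$\tau n$ on average.

We use three standard facts. By the chain rule, the laws of the record of any
procedure satisfy
\begin{align}\label{kl}
\KL(\Prob_\theta\|\Prob_{\theta'})
=\tfrac12\sum_{j,k}\sigma_j^{-2}(\theta_{jk}-\theta'_{jk})^2\,\E_\theta n_{jk}.
\end{align}
If this is at most $1/2$, then Le Cam's two-point bound gives
\begin{align}\label{two}
\tfrac12\big(\E_\theta\|\hat\theta-\theta\|^2
+\E_{\theta'}\|\hat\theta-\theta'\|^2\big)\ge\|\theta-\theta'\|^2/16 .
\end{align}
Finally, soft thresholding of $Y\sim N(x,1/t)$ at $\lambda/\sqrt t$ has risk at
most
\begin{align}\label{soft}
t^{-1}e^{-\lambda^2/2}+\min\{x^2,(1+\lambda^2)/t\};
\end{align}
see Donoho and Johnstone (1994). We often combine this with
$\min\{x^2,v\}\le|x|^{\bar p}v^{1-\bar p/2}$.

\section{Adaptive allocation: an oracle inequality}\label{sec_oracle}

An optimal rule for $G$ may behave arbitrarily badly under a nearby
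distribution. The first lemma removes this obstacle. For $0<\eta\le1/3$, call a
rule \emph{$\eta$-regular} if its first observation $Y_1$ has precision $\eta$,
and always $T\le2\eta^{-2}$ and $|\delta-Y_1|\le\eta^{-2}$.

\begin{lemma}\label{lem_reg}
{\rm(i)} For every rule $\pi$ there is an $\eta$-regular rule $\pi'$, fixed if
$\pi$ is fixed, such that for all $x$
\[
\rho_{\pi'}(x)\le\rho_\pi(x)+2\eta,\qquad
\tau_{\pi'}(x)\le(1+\eta)\tau_\pi(x)+\eta .
\]
{\rm(ii)} The risk and the cost of an $\eta$-regular rule are bounded by
$C\eta^{-5}$ and Lipschitz with constant $C\eta^{-5}$, where $C$ is absolute.
\end{lemma}

\begin{proof}
(i) Observe $Y_1$ and then run $\pi$ on fresh observations. If $\pi$ is about to
exceed total precision $\eta^{-2}$, interrupt it and use as the estimate one new
observation of precision $\eta^{-1}$. The interruption adds at most $\eta$ to
the risk. The total precision is at most $2\eta^{-2}$, and at most
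$\eta+(1+\eta)T$, where $T$ refers to the uninterrupted run. Finally project the
estimate onto $I=[Y_1-\eta^{-2},Y_1+\eta^{-2}]$. This increases the squared
error by at most $\operatorname{dist}(x,I)^2\le\eta^4(Y_1-x)^4$, whose mean is
$3\eta^2\le\eta$.

(ii) We have $\E_x(\delta-x)^4\le C\eta^{-8}$, which gives boundedness. By
\eqref{kl}, $\KL(\Prob_x\|\Prob_y)\le(x-y)^2\eta^{-2}$. The squared Hellinger
distance is at most this divergence, so Cauchy--Schwarz gives
\[
|\E_xF-\E_yF|\le|x-y|\,\eta^{-1}\big((\E_xF^2)^{1/2}+(\E_yF^2)^{1/2}\big)
\]
for any statistic $F$. For $|x-y|\le1$, apply this to $F=T$ and to
$F=(\delta-x)^2$, and use
$|\E_y(\delta-x)^2-\E_y(\delta-y)^2|\le C\eta^{-2}|x-y|$.
\end{proof}

Levels with few large coordinates will be treated by \emph{screening with step}
$a\le1/16$. Let $m_0=\lceil\ell^2\rceil$. Take successive observations of
precision $a$, with running mean $\bar Y_m$. Stop and report $0$ at the first
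$m\le m_0$ with $|\bar Y_m|<1/(2\sqrt a)$. If there is no such $m$, report
$\bar Y_{m_0}$. The \emph{density} of level $j$ is
\[
d_j=\int\min\{x^2,1\}\,dG_j^\theta .
\]

\begin{lemma}\label{lem_screen}
Screening with step $a$ has risk at most
$C\min\{x^2,1/a\}+3a^{-1}e^{-m_0/64}$. If it is applied to all coordinates of a
level with $d_j\le1/m_0$, it uses more than the fraction $67a$ of the budget
with probability at most $\exp(-2^{j+1}/m_0^2)$.
\end{lemma}

\begin{proof}
Rescale so that each step has unit noise, and put $z=x\sqrt a$. If
$|z|\le1/4$, the probability of passing step $m$ is at most $2e^{-m/32}$. So the
mean number of steps is at most $65$, and by Cauchy--Schwarz the rescaled risk
is at most $z^2+3e^{-m_0/64}$. For any $z$ the rescaled risk is at most
$1+z^2\Prob(\text{stop and report }0)$. For $|z|\ge1$ the last probability is at
most $\sum_{m\ge1}e^{-mz^2/8}\le8/z^2$. This proves the risk bound.

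A coordinate with $|z|>1/4$ has $|x|>1$, so these make up a fraction at most
$d_j$ of the level. The expected total number of steps is therefore at most
$66\cdot2^j$, and Hoeffding's inequality completes the proof.
\end{proof}

We now define the procedure. Let
\[
A=\exp(\ell^{1/4}),\quad \eta=A^{-2},\quad H=\lceil\exp(\ell^{1/2})\rceil,\quad
J=\max\{j:s_j\le1\}.
\]
Then $J\asymp\ell$, and each of $\ell,A,H,n$ is of smaller order than every
positive power of the next. Let $[x]$ be the projection of $x$ onto $[-2H,2H]$.
Let $\Pi$ be the class of $\eta$-regular rules that stop and report $Y_1$
whenever $|Y_1|>H$. The only free parameter is $\kappa\in[1/\ell,1/4]$, the share
of the budget reserved for screening. All steps use fresh observations.

\begin{enumerate}
\item Estimate the levels $j>J$ by zero. On levels with $2^j\le H^{10}$, estimate
each coordinate by one observation of precision $\eta$. Call the other levels
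\emph{intermediate}.

\item On each intermediate level draw $H^7$ coordinates uniformly with
replacement, and observe each with precision $H^2$. Apply $[\,\cdot\,]$ to the
observations and round them to the grid $H^{-1}\mathbb Z$. Let $\hat G_j$ be the
resulting empirical distribution. Call the level \emph{active} if
$\int\min\{x^2,1\}\,d\hat G_j\ge1/A$.

\item Screen each inactive intermediate level with step $a=\kappa/(67(J+1))$,
allowing it the fraction $67a$ of the budget.

\item For the active levels choose rules $\pi_j\in\Pi$ that solve, to within
$1/n$,
\begin{align}\label{program}
\text{minimize }\sum_jw_j\int\rho_{\pi_j}\,d\hat G_j\quad\text{subject to}\quad
\sum_j\int\tau_{\pi_j}\,d\hat G_j\le1-\kappa-\frac2\ell .
\end{align}
Apply $\pi_j$ independently to all coordinates of level $j$, allowing this step
the fraction $1-\kappa-1/\ell$ of the budget.
\end{enumerate}
If an allowance is about to be exceeded, stop and report $0$. Otherwise multiply
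the estimates on level $j$ by $s_j$ and project the whole vector onto the ball
$\{\|\theta\|\le n\}$. Denote the result by $\hat\theta_\kappa$.

Steps 1 and 2 use at most the fraction $(J+1)\eta+2/H\le1/\ell$, so the budget is
respected for large $n$. Problem \eqref{program} is feasible, since one can stop
after $Y_1$. The $\hat G_j$ take finitely many values, so no measurability
question arises.

\begin{theorem}\label{th_oracle}
Let $\mathcal J=\{j\le J:d_j\ge1/(2A)\}$, $\mathcal S=\{j\le J:d_j\le2/A\}$ and
$h_j=G_j^\theta(|x|>H/2)$. For all large $n$, uniformly in $\|\theta\|\le n$ and
$\kappa\in[1/\ell,1/4]$,
\begin{align}
\E_\theta\|\hat\theta_\kappa-\theta\|^2\le{}&
R_n^{\mathcal J}\Big(\theta,1-\kappa-\frac3\ell\Big)
+C\sum_{j\in\mathcal S}\sum_k\min\Big\{\theta_{jk}^2,\frac{\ell s_j^2}{\kappa}\Big\}
\notag\\
&+\sum_{j\in\mathcal J}w_j\big(5A^{-2}+A^2h_j\big)
+\sum_{j>J}\|\theta_j\|^2+n^{-1+o(1)},\label{oracle}
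\end{align}
where $C$ depends only on $\beta$.
\end{theorem}

\begin{proof}
The loss is at most $4n^2$, so events of probability $O(n^{-3})$ may be
discarded. The final projection does not increase the loss. Step 1 contributes
$\sum_{j>J}\|\theta_j\|^2+n^{-1+o(1)}$.

\emph{The pilot sample.} The grid in Step 2 has at most $5H^2$ points. By
Hoeffding's inequality, all their empirical frequencies on all levels are within
$H^{-3}$ of their means, except with probability $10(J+1)H^2e^{-2H}=O(n^{-3})$.
Condition on a pilot sample with this property. Noise and rounding move $[x]$ by
at most $2/H$ on average. Hence
\begin{align}\label{pilot}
\Big|\int f\,d\hat G_j-\int f([x])\,dG_j^\theta\Big|\le\frac7H
\end{align}
for all $1$-Lipschitz $f$ with $|f|\le1$. Taking $f=\frac12\min\{x^2,1\}$ shows
that active levels belong to $\mathcal J$ and inactive ones to $\mathcal S$.

Let $\pi\in\Pi$ and $|x|\ge2H$. Then $\Prob_x(|Y_1|\le H)\le e^{-\eta H^2/2}$. By
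Cauchy--Schwarz, $\rho_\pi(x)$ and $\tau_\pi(x)$ differ from $1/\eta$ and $\eta$,
respectively, by at most $C\eta^{-4}e^{-\eta H^2/4}$. Together with \eqref{pilot}
and Lemma~\ref{lem_reg}(ii), this gives
\begin{align}\label{unif}
\Big|\int f\,d(\hat G_j-G_j^\theta)\Big|\le\frac{C\eta^{-5}}{H}\le\eta
\qquad\text{for all } f\in\{\rho_\pi,\tau_\pi:\pi\in\Pi\}.
\end{align}

\emph{Inactive levels.} Here $d_j\le2/A\le1/m_0$ and $2^j>H^{10}$. By
Lemma~\ref{lem_screen}, the allowances suffice except with probability
$O(n^{-3})$. The same lemma bounds the risk by the second term of \eqref{oracle}
plus $O(1/n)$.

\emph{Active levels.} Take rules that attain
$R_n^{\mathcal J}(\theta,1-\kappa-3/\ell)$ to within $1/n$, and keep those for
the active levels. Regularize them by Lemma~\ref{lem_reg}(i), and make them stop
and report $Y_1$ when $|Y_1|>H$. The last change does not increase the cost. It
adds to the risk at most
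\[
\E_x\big[(Y_1-x)^2;\,|Y_1|>H\big]\le\eta+\eta^{-1}1\{|x|>H/2\}.
\]
The new rules are in $\Pi$. By \eqref{unif}, their total cost under the
$\hat G_j$ is at most $1-\kappa-3/\ell+3(J+1)\eta$, so they are feasible in
\eqref{program}. Applying \eqref{unif} to their risks and to those of the chosen
rules, we obtain
\[
\sum_{j\text{ active}}w_j\int\rho_{\pi_j}\,dG_j^\theta\le
R_n^{\mathcal J}\Big(\theta,1-\kappa-\frac3\ell\Big)
+\sum_{j\in\mathcal J}w_j\Big(5\eta+\frac{h_j}\eta\Big)+\frac2n .
\]
The left side is the risk of Step 4 if it is run without an allowance.

That run uses the fraction $\sum2^{-j}T_{jk}$ of the budget, a sum of independent
terms. By \eqref{unif} its mean is at most $1-\kappa-3/(2\ell)$. The squared
ranges of the terms add up to at most $8\eta^{-4}H^{-10}$. By Hoeffding's
inequality the allowance is exceeded with probability $O(n^{-3})$.
\end{proof}

\section{Optimal allocation in the dense zone}\label{sec_dense}

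Let $m_p(G)$ be the $L_p$ norm of a variable with law $G$. For $u\in\mathbb R$,
let $\mathcal G_u$ be the set of sequences $\bG=(G_j)_{j\in\mathbb Z}$ with
\[
\big\|\big(2^{(j-u)(\alpha+b)}m_p(G_j)\big)_{j\in\mathbb Z}\big\|_q\le1 .
\]
With $\omega_j=4^{b(j-u)}$, define
\begin{align}\label{gamma}
V_u(\bG,\tau)=\inf_{\sum\tau_j\le\tau}\sum_{j\in\mathbb Z}\omega_j\rho(G_j,\tau_j),
\qquad \gamma(u)=\sup_{\bG\in\mathcal G_u}V_u(\bG,1).
\end{align}
Define $V_u^\circ$ and $\gamma^\circ$ in the same way from $\rho^\circ$. Put
\[
u_n=\frac{\log_2(Q\sqrt n)}{\alpha+b},\qquad
\psi_n=\frac{4^{bu_n}}n=Q^{2b/(\alpha+b)}n^{-\chi}.
\]
Let $\bG^\theta=(G_j^\theta)$, with the point mass at $0$ for $j<0$. Substituting
the definitions shows that
\begin{align}\label{scaling}
\theta\in\Theta\iff\bG^\theta\in\mathcal G_{u_n},\qquad
R_n(\theta,\tau)=\psi_nV_{u_n}(\bG^\theta,\tau).
\end{align}
Let $\dBL(G,G')$ be the supremum of $|\int f\,d(G-G')|$ over $1$-Lipschitz $f$
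with $|f|\le1$. This distance metrizes weak convergence.

\begin{lemma}\label{lem_V}
In the dense zone the following statements hold uniformly in $u$ and
$\bG\in\mathcal G_u$. They also hold for $V^\circ_u$ and $\gamma^\circ$.
\begin{itemize}
\item[\rm(i)] $V_u(\bG,\tau)$ is bounded for each $\tau>0$ and tends to $0$ as
$\tau\to\infty$. It is convex in $\tau$, and Lipschitz on $[1/2,2]$.
\item[\rm(ii)] For every $\varepsilon>0$ there are $K,\delta>0$ such that
$V_u(\bG,1)\le V_u(\bG',1)+\varepsilon$ for every $\bG'$ with
$\dBL(G_j,G_j')\le\delta$ for $|j-u|\le K$.
\item[\rm(iii)] The function $\gamma$ is positive, continuous and of period $1$,
and the supremum in \eqref{gamma} is attained.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K\ge2$. On a level with $|z|>K$, where $z=j-u$, take one observation of
precision $z^{-2}$. Report it if $z<0$, and soft threshold it with $\lambda=z$ if
$z>0$. These fixed rules have total cost at most $3/K$. By \eqref{soft} and
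$\int|x|^{\bar p}dG_j\le2^{-\nu z}$, their weighted risk is at most
\begin{align}\label{tails}
\sum_{z<-K}4^{bz}z^2+\sum_{z>K}4^{bz}\big(z^2e^{-z^2/2}+2z^42^{-\nu z}\big).
\end{align}
Since $\nu>2b$, this tends to $0$ as $K\to\infty$, uniformly in $u$. On the at
most $2K+1$ remaining levels we can use $\rho^\circ(G,\tau)\le1/\tau$. This gives
the first sentence of (i). Convexity is inherited from $\rho$, and it implies the
Lipschitz property.

For (ii), take nearly optimal rules for $\bG'$. Replace them by the rules above
for $|j-u|>K$, and by their $\eta$-regular versions for $|j-u|\le K$; here $\eta$
is a small constant. By Lemma~\ref{lem_reg}, on passing from $\bG'$ to $\bG$ the
total cost grows by at most $3/K+C_K(\eta+\eta^{-5}\delta)$. The weighted risk
grows by at most \eqref{tails} plus $C_K(\eta+\eta^{-5}\delta)$. Choose $K$, then
$\eta$, then $\delta$, and remove the excess cost by (i).

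Periodicity follows by shifting $j$. For positivity, put mass $1/2$ at $\pm1/3$
on level $\lfloor u\rfloor$, point masses at $0$ on the other levels, and apply
\eqref{kl} and \eqref{two}. Dilation by $\lambda=2^{(u'-u)(\alpha+b)}$ maps
$\mathcal G_u$ onto $\mathcal G_{u'}$, and
\[
V_{u'}(\lambda\bG,1)=4^{b(u-u')}\lambda^2V_u(\bG,\lambda^2).
\]
So continuity follows from (i). Finally, $\mathcal G_u$ is compact for levelwise
weak convergence, by tightness and Fatou's lemma, and $V_u(\cdot,1)$ is
continuous on it by (ii).
\end{proof}

\begin{theorem}\label{th_dense}
Let $\kappa_n\to0$ with $\kappa_n\ge1/\log n$. For every Besov body $\Theta$ in
the dense zone,
\[
\sup_{\theta\in\Theta}\E_\theta\|\hat\theta_{\kappa_n}-\theta\|^2
\ \sim\ r(n,\Theta)\ \sim\
\gamma(u_n)\,Q^{\frac{2(\beta+1)}{\alpha+\beta+1}}\,
n^{-\frac{\alpha}{\alpha+\beta+1}} .
\]
The procedure $\hat\theta_{\kappa_n}$ does not depend on $\alpha,p,q$ or $Q$.
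Moreover, $r^\circ(n,\Theta)\ge(\gamma^\circ(u_n)-o(1))\psi_n$.
\end{theorem}

\begin{proof}
Write $u=u_n$.

\emph{Upper bound.} By \eqref{scaling} and Lemma~\ref{lem_V}(i), the first term
of \eqref{oracle} is at most $(\gamma(u)+o(1))\psi_n$ on $\Theta$. Put
$y_j=2^{j-u}$. For $\theta\in\Theta$, in either zone,
\begin{align}\label{dj}
w_j=\psi_ny_j^{2b},\quad d_j\le\min\{1,y_j^{-\nu}\},\quad
h_j\le\min\{1,(2/H)^{\bar p}y_j^{-\nu}\}.
\end{align}
Since $\nu>2b$, summing geometric series gives
\begin{align*}
\sum_{j\in\mathcal S}\sum_k\min\{\theta_{jk}^2,\ell s_j^2/\kappa_n\}
&\le\ell^2\sum_jw_j\min\{2/A,y_j^{-\nu}\}\le C\psi_n\ell^2A^{-(1-2b/\nu)},\\
A^{-2}\sum_{j\in\mathcal J}w_j&\le2A^{-1}\sum_jw_jd_j\le C\psi_nA^{-1},\\
A^2\sum_jw_jh_j&\le C\psi_nA^2H^{-2b\bar p/\nu}.
\end{align*}
All three are $o(\psi_n)$. So are $n^{-1+o(1)}$ and
\begin{align}\label{far}
\sum_{j>J}\|\theta_j\|^2\le Cn^{-2\alpha'/(2\beta+1)}=o(n^{-\chi'}).
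\end{align}

\emph{Lower bound.} Fix $\varepsilon>0$ and take $K,\delta$ from
Lemma~\ref{lem_V}(ii). Let $\bG\in\mathcal G_u$ attain $\gamma(u)$. For
$|j-u|\le K$ let $G_j'$ be the law of $(1-\zeta)x1\{|x|\le1/\zeta\}$ with
$x\sim G_j$. For the other $j$ let $G_j'$ be the point mass at $0$. The moments
$m_p(G_j)$ with $|j-u|\le K$ are bounded uniformly in $n$. Hence a small $\zeta$,
not depending on $n$, gives $\dBL(G_j,G_j')\le\delta$ on these levels, and
\[
V_u(\bG',1)\ge\gamma(u)-\varepsilon .
\]

Draw the $x_{jk}\sim G_j'$ independently and put $\theta_{jk}=s_jx_{jk}$. These
variables are bounded, only $O(1)$ levels are nonzero, and their sizes tend to
infinity. By Chebyshev's inequality and the slack $1-\zeta$, we have
$\Prob(\theta\in\Theta)\to1$. Given any procedure, project its estimate onto the
box on which $|\theta_{jk}|\le s_j/\zeta$ for $|j-u|\le K$ and the other levels
vanish. On that box the loss does not increase and becomes $O(\psi_n)$. So the
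maximal risk over $\Theta$ is at least the Bayes risk of the projected estimate
minus $o(\psi_n)$.

Fix $(j,k)$ and regard all other coordinates and their observations as part of
the seed. By independence, the procedure becomes a rule for $x_{jk}$. Its mean
cost under $G_j'$ is $\tau_{jk}=2^j\E n_{jk}/n$, so its mean risk is at least
$\rho(G_j',\tau_{jk})$. Let $\tau_j=2^{-j}\sum_k\tau_{jk}$, the expected fraction
of the budget spent on level $j$. By convexity the Bayes risk is at least
\begin{align}\label{bayes}
\sum_{|j-u|\le K}w_j\rho(G_j',\tau_j)\ge\psi_nV_u(\bG',1-\phi_n)
\ge\psi_n(\gamma(u)-\varepsilon),
\end{align}
where $\phi_n=\sum_{|j-u|>K}\tau_j$. Since $\varepsilon$ is arbitrary, this proves
the lower bound for $r$. A fixed procedure induces fixed rules, so the same
argument applies to $r^\circ$.
\end{proof}

For $c>0$, minimizing level by level gives
\begin{align}\label{lagrange}
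\inf_{\tau\ge0}\{V_u(\bG,\tau)+c\tau\}=\sum_jL_j(G_j),\quad
L_j(G)=\inf_{\tau\ge0}\{\omega_j\rho(G,\tau)+c\tau\}.
\end{align}
This reduces the constant to a single function of one variable.

\begin{example}
Let
\[
B_p(m)=\sup_{m_p(G)\le m}\ \inf_\pi\int\E_x\big[(\delta-x)^2+T\big]\,dG(x)
\]
be the least favourable value of sequential estimation of one normal mean at
unit price of precision. Rescaling $x$ by $(\omega_j/c)^{1/4}$ in
\eqref{lagrange} and using convex duality, we get
\[
\gamma(u)=\sup_{c>0}\ \sup_{\|(m_j)\|_q\le1}\Big\{\sum_{j\in\mathbb Z}
\sqrt{c\omega_j}\;B_p\big((\omega_j/c)^{1/4}\,2^{-(j-u)(\alpha+b)}m_j\big)-c\Big\}.
\]
For hyperrectangles the inner supremum is attained at $m_j\equiv1$, and
$B_\infty$ corresponds to sequential estimation of a bounded normal mean.
\end{example}

The next theorem shows that the stopping problem cannot be dispensed with. It
applies in particular to hyperrectangles. There the adaptive procedure has a
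smaller constant than every fixed allocation, even one that uses the knowledge
of $\Theta$ and is followed by a nonlinear estimator.

\begin{theorem}\label{th_strict}
If $\Theta$ is in the dense zone and $p\ne2$, then $\gamma(u)<\gamma^\circ(u)$
for all $u$. Consequently $\liminf r^\circ(n,\Theta)/r(n,\Theta)>1$.
\end{theorem}

\begin{proof}
The second claim follows from the first by Theorem~\ref{th_dense} and
Lemma~\ref{lem_V}(iii).

Let $\mmse(G,t)$ be the Bayes risk from one observation $Y$ of precision $t$,
with $\mmse(G,0)=\Var G\le\infty$. Guo, Wu, Shamai and Verd\'u (2011) proved
that, for every $G$, this function is differentiable at each $t>0$, with
derivative $-\E[\Var(x|Y)^2]$. If $G$ has all moments, this also holds at $t=0$.
Further, $\mmse(G,t)\to\Var G$ as $t\to0$. This is clear for bounded $x$, and
follows in general by revealing whether $|x|\le M$ and letting $M\to\infty$. By
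sufficiency, the analogue of $L_j$ for fixed rules is
\[
L_j^\circ(G)=\min_{t\ge0}\{\omega_j\mmse(G,t)+ct\}\ge L_j(G).
\]

Suppose that $\gamma(u)=\gamma^\circ(u)=\gamma$, and let $\bG$ attain
$\gamma(u)$. Let $-c$ be a subgradient of $V_u(\bG,\cdot)$ at $1$. By
Lemma~\ref{lem_V}, $c>0$. Then \eqref{lagrange} and its analogue for fixed rules
give
\[
\gamma+c=\sum_jL_j(G_j)\le\sum_jL_j^\circ(G_j)\le V_u^\circ(\bG,1)+c\le\gamma+c .
\]
So equality holds throughout. The last two inequalities hold for every element
of $\mathcal G_u$. Hence, for every $j$,
\begin{align}\label{conds}
L_j(G_j)=L_j^\circ(G_j)=\max\{L_j^\circ(G):m_p(G)\le m_p(G_j)\}.
\end{align}

\emph{Some level is measured.} Put
$g_j(t)=\omega_j\mmse(G_j,t)+ct-L_j^\circ(G_j)\ge0$. We claim that some $g_j$ has
a positive zero. Otherwise each $g_j$ vanishes only at $0$, and
$\sum_j\omega_j\Var G_j=\gamma+c$. Take fixed rules with total precisions $T_j$
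that attain $V_u^\circ(\bG,1)=\gamma$ to within $\varepsilon$. Then
$\sum_j\E g_j(T_j)\le\varepsilon$, so each $T_j$ tends to $0$ in probability as
$\varepsilon\to0$. Fatou's lemma gives $\gamma\ge\sum_j\omega_j\Var G_j$, a
contradiction. Fix $j$ and $t_*>0$ with $g_j(t_*)=0$.

\emph{On that level the prior is Gaussian.} Let $v(Y)$ be the posterior variance
after an observation of precision $t_*$. Stationarity gives
$\omega_j\E v(Y)^2=c$. If $v$ is not constant, then $\omega_jv(Y)^2>c$ with
positive probability. The posterior $G_Y$ has all moments, so for some small
$h>0$ the event
\[
\omega_j\mmse(G_Y,h)+ch<\omega_j\Var G_Y
\]
has positive probability. Taking a second observation of precision $h$ on this
event gives $L_j(G_j)<L_j^\circ(G_j)$, contrary to \eqref{conds}. Thus $v$ is a
positive constant. This says that $\log\int e^{sx-t_*x^2/2}dG_j(x)$ is a
nondegenerate quadratic in $s$. Hence $G_j=N(\mu,\varsigma)$ with variance
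$\varsigma>0$. In particular $p<\infty$.

\emph{A Gaussian prior is not least favourable.} As $p\ne2$, the functions $1$,
$|x|^p$ and $(x-\mu)^2$ are linearly independent. So there is $f$ with $|f|\le1$
and
\[
\int f\,dG_j=\int f|x|^p\,dG_j=0,\qquad a:=\int f\,(x-\mu)^2\,dG_j>0 .
\]
For $0<\varepsilon\le1/2$ let $dG=(1+\varepsilon f)\,dG_j$, so that
$m_p(G)=m_p(G_j)$. At precision $t$, the posterior mean for $G_j$ has risk
$((x-\mu)^2+t\varsigma^2)/(1+t\varsigma)^2$. The posterior mean for $G$ differs
from it by $\varepsilon\operatorname{Cov}(x,f|Y)/(1+\varepsilon\E[f|Y])$, computed
under $G_j$. This is at most $2\varepsilon\sqrt\varsigma$ in absolute value.
Therefore
\[
\mmse(G,t)\ge\mmse(G_j,t)+\frac{\varepsilon a}{(1+t\varsigma)^2}
-4\varepsilon^2\varsigma .
\]
For small $\varepsilon$ the correction is positive uniformly in
$t\le1+L_j^\circ(G_j)/c$. For larger $t$ we have $ct>L_j^\circ(G_j)+c$. Hence
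$L_j^\circ(G)>L_j^\circ(G_j)$, which contradicts \eqref{conds}.
\end{proof}

\section{Optimal allocation in the sparse zone}\label{sec_sparse}

In the dense zone the difficult levels contain many significant coordinates, and
a small random sample reveals them. In the sparse zone a single coordinate can
determine the risk, and the whole level must be searched to find it.

Fix $p<2$, $q$ and $Q$. Let $I$ be a compact interval of positive length inside
$(1/p-1/2,\,b(2/p-1))$, and write $\Theta_\alpha=\Theta(\alpha,p,q,Q)$.

\begin{theorem}\label{th_sparse}
The following statements hold for all large $n$, with constants uniform in
$\alpha\in I$.
\begin{itemize}
\item[\rm(i)] $r(n,\Theta_\alpha)\asymp n^{-\chi'}$ and
$r^\circ(n,\Theta_\alpha)\asymp(n/\log n)^{-\chi'}$.
\item[\rm(ii)] $\sup_{\theta\in\Theta_\alpha}\E_\theta\|\hat\theta_\kappa-\theta\|^2
\le C(\kappa n/\log n)^{-\chi'}$.
\item[\rm(iii)] There is $c>0$ such that every procedure satisfies
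\[
\sup_{\theta\in\Theta_\alpha}\E_\theta\|\hat\theta-\theta\|^2\ge c\,(n/\log n)^{-\chi'}
\]
for all $\alpha$ in a subset of $I$ of at least half its length.
\item[\rm(iv)] Suppose that a sequence of procedures is asymptotically minimax
over some body in the dense zone with smoothness $\alpha_1>\max I$. Then it
satisfies {\rm(iii)} with every constant $c$, for $n$ large enough.
\end{itemize}
\end{theorem}

\begin{proof}
For $m\ge2$ let
\[
j(m)=\Big\lfloor\frac{\log_2m}{2\alpha'+2\beta+1}\Big\rfloor
=\Big\lfloor\frac{\log_2m}{2\alpha+2b-2/p}\Big\rfloor,\qquad
v_j^2=\frac{2^{j(2\beta+1)}}m .
\]
At $j=j(m)$, both $v_j^2$ and $2^{-2j\alpha'}$ are of order $m^{-\chi'}$. On
$\Theta_\alpha$ we have $\|\theta_j\|_p\le Q2^{-j\alpha'}$. Hence, for $t\ge1$,
\begin{align}\label{sp}
\begin{split}
\sum_k\min\{\theta_{jk}^2,tv_j^2\}&\le Ct\,m^{-\chi'}2^{-(2b-\nu)(j(m)-j)},
\quad j\le j(m),\\
\sum_{j>j(m)}\|\theta_j\|^2&\le Cm^{-\chi'} .
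\end{split}
\end{align}
Recall that now $\nu<2b$ and $\chi>\chi'$.

\emph{Proof of (ii).} By \eqref{dj}, every $j\in\mathcal J$ has
$w_j\le n^{-\chi+o(1)}$. Splitting the budget equally over $\mathcal J$ shows
that the first term of \eqref{oracle} is at most $n^{-\chi+o(1)}=o(n^{-\chi'})$.
The same bound holds for the third term. The second term is bounded by
\eqref{sp} with $m=\kappa n/\ell$, and the fourth by \eqref{far}.

\emph{Upper bounds in (i).} For $r^\circ$ take $m=n/\ell$. Observe each level
$j\le j(m)$ with precision $\frac12(1+j(m)-j)^{-2}$, and soft threshold with
$\lambda^2$ a large multiple of $\ell$. Estimate the other levels by zero. Then
\eqref{soft} and \eqref{sp} give the bound.

For $r$ take $m=n$ and $j_*=(u_n+j(n))/2$. Both $j(n)-j_*$ and $j_*-u_n$ are of
order $\ell$. Divide half of the budget equally among the levels $j\le j_*$, and
soft threshold them with $\lambda=\ell$. By \eqref{soft} and \eqref{sp} they
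contribute $o(n^{-\chi'})$. Screen each level $j_*<j\le j(n)$ with step
$a_j=(1+j(n)-j)^{-2}/268$ and allowance $67a_j$; the allowances add up to less
than $1/2$. Estimate the other levels by zero, and treat overruns and the final
projection as in Section~\ref{sec_oracle}. By \eqref{dj}, the screened levels
have $d_j\le n^{-c}$. So Lemma~\ref{lem_screen} applies, and \eqref{sp} gives
risk $O(n^{-\chi'})$.

\emph{Lower bounds.} Let $j=j(m)$. Suppose that $\theta^0$ vanishes on level $j$
and has Besov norm $o(1)$, and that under $\theta^0$ a procedure spends on
average at most $C_1m$ on that level. Then some coordinate has
$\E_{\theta^0}n_{jk}\le C_1m2^{-j}$. Set this coordinate equal to
$\mu=c_12^{-j\alpha'}$. If $c_1$ is small, both vectors lie in $\Theta_\alpha$
and the divergence \eqref{kl} is at most $1/2$. By \eqref{two},
\begin{align}\label{spike}
\sup_{\theta\in\Theta_\alpha}\E_\theta\|\hat\theta-\theta\|^2\ge c\,m^{-\chi'},
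\end{align}
where $c$ depends on $C_1$ but not on $m$. With $\theta^0=0$ and $m=n$, this is
the lower bound for $r$.

For $r^\circ$ take $m=n/\ell$, and place a single value $\mu$ at a uniformly
chosen position on level $j(m)$. Given the seed, at least half of the positions
receive at most $2n2^{-j}$ measurements. For these the divergence from
$\Prob_0$ is at most $Cc_1^2\ell$, whereas the logarithm of their number is of
order $\ell$. For small $c_1$, Fano's inequality shows that the position is
misidentified with probability bounded away from zero. So the risk is at least
$c\mu^2$, which completes (i).

\emph{Proof of (iii).} Fix $\phi\in(0,1]$ and put $m=\phi n/\ell$. As $\alpha$
runs through $I$, the level $j(m)$ takes each value on a set of length at most
$C/\ell$. Suppose that under $\theta^0$ these levels together receive on average
at most $\phi n$. Then the expected amount spent on level $j(m)$, integrated over
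$\alpha\in I$, is at most $Cm$. By Markov's inequality, \eqref{spike} holds on at
least half of $I$, with $c$ independent of $\phi$. Taking $\theta^0=0$ and
$\phi=1$ proves (iii).

\emph{Proof of (iv).} Use the prior from the proof of Theorem~\ref{th_dense} for
the given dense body, with a small $\varepsilon$. By Lemma~\ref{lem_V},
$V_u(\bG',\cdot)$ is convex, is bounded away from zero at $1$, and tends to zero
uniformly. Hence
\[
V_u(\bG',1-\phi_n)\ge\gamma(u)-\varepsilon+c_2\phi_n
\]
with $c_2>0$ independent of $\varepsilon$. Asymptotic minimaxity and
\eqref{bayes} force $\phi_n\le\phi:=2\varepsilon/c_2$ for large $n$. So there is a
point $\theta^0$ of the box carrying the prior at which the levels $|j-u|>K$
receive on average at most $\phi n$. Since $\alpha_1>\max I$, these levels
include $j(\phi n/\ell)$ for all $\alpha\in I$. Also, $\theta^0$ is supported on
the levels $|j-u|\le K$ and satisfies
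$|\theta^0_{jk}|=O(2^{-j(\alpha_1+1/2)})$. Its Besov norm with any index
$\alpha\in I$ therefore tends to zero. The proof of (iii) now gives the lower
bound $c(\phi n/\ell)^{-\chi'}$, and $\phi$ is arbitrarily small.
\end{proof}

\begin{remark}
With $\kappa$ constant, $\hat\theta_\kappa$ has the optimal adaptive rate in the
sparse zone. By the proof of Theorem~\ref{th_dense}, it is also within a factor
$1+O(\kappa)+o(1)$ of the minimax risk in the dense zone. With $\kappa_n\to0$
slowly, it is exactly minimax in the dense zone and loses an arbitrarily slowly
growing factor in the sparse zone. Part (iv) shows that no procedure can avoid
both losses.
\end{remark}

\section{Discussion}\label{sec_disc}

\paragraph{The critical smoothness.}
Our results do not cover $p<2$ with $\alpha=b(2/p-1)$. There about $\log n$
levels are equally difficult, and we expect a logarithmic factor depending on
$q$. In the sparse zone we have determined rates but not constants.

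\paragraph{Computation.}
The constant $\gamma$ is given by a variational formula, and we do not know
$B_p$ in closed form for $p\ne2$. The Lagrangian of \eqref{program} separates
into one-dimensional stopping problems, but we have not studied its numerical
solution. The values of $A$ and $H$ were chosen to keep the proofs short and are
not meant for moderate $n$.

\paragraph{Other measurements.}
The bound \eqref{bayes} uses the fact that every measurement concerns one
coordinate, as in \eqref{model}. If arbitrary linear functionals may be
measured, the exact constant over Besov bodies may be smaller, and it would be
interesting to find it.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adusumilli, K., Gu, J. and Tao, J. (2026). Empirical Bayes for compound
adaptive experiments. arXiv:2609.17158.
\item Arias-Castro, E., Cand\`es, E.J. and Davenport, M.A. (2013). On the
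fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory} 59,
472--481.
\item Belitser, E. (2016). Optimal measurement allocation under precision budget
constraint. \emph{Statist. Probab. Lett.} 117, 46--53. Preprint version: Pinsker
bound under measurement budget constrain: optimal allocation, arXiv:1509.09286.
\item Castro, R.M. (2014). Adaptive sensing performance lower bounds for sparse
signal detection and support estimation. \emph{Bernoulli} 20, 2217--2246.
\item Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by
wavelet shrinkage. \emph{Biometrika} 81, 425--455.
\item Donoho, D.L. and Johnstone, I.M. (1998). Minimax estimation via wavelet
shrinkage. \emph{Ann. Statist.} 26, 879--921.
\item Efromovich, S.Yu. and Pinsker, M.S. (1984). A learning algorithm for
nonparametric filtering. \emph{Automat. Remote Control} 45, 1434--1440.
\item Ekstr\"om, E., Karatzas, I. and Vaicenavicius, J. (2022). Bayesian
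sequential least-squares estimation for the drift of a Wiener process.
\emph{Stochastic Process. Appl.} 145, 335--352.
\item Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian
noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform.
Theory} 57, 2371--2385.
\item Haupt, J., Castro, R.M. and Nowak, R. (2011). Distilled sensing: adaptive
sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory}
57, 6222--6235.
\item Johnstone, I.M. and Paul, D. (2013). Adaptation in a class of linear
inverse problems. arXiv:1310.7149.
\item Malloy, M.L. and Nowak, R.D. (2014). Sequential testing for sparse
recovery. \emph{IEEE Trans. Inform. Theory} 60, 7862--7873.
\item Pinsker, M.S. (1980). Optimal filtering of square integrable signals in
Gaussian white noise. \emph{Problems Inform. Transmission} 16, 120--133.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound
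statistical decision problems. \emph{Proc. Second Berkeley Symp. Math. Statist.
Probab.}, 131--148.
\item Wei, D. and Hero, A.O. (2013). Multistage adaptive estimation of sparse
signals. \emph{IEEE J. Sel. Topics Signal Process.} 7, 783--796.
\item Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly
adaptive minimax estimation. \emph{Ann. Statist.} 33, 54--100.
\end{list}

\end{document}
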